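# Divergence and Locking in Adaptive Aggregation Methods for Discounted Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study how many successive approximation steps the adaptive aggregation method of Bertsekas and Castañon needs between its aggregation steps. Let $k$ be this number, $m$ the number of groups, $\alpha$ the discount factor, and $H=1/(1-\alpha)$. Without safeguards, the worst-case asymptotic factor per iteration is exactly $\alpha^k(1+\alpha)/(1-\alpha)$ for $m=2$ and odd $k$. It lies between $0.4H\alpha^k$ and $2H\alpha^k$ whenever $m\ge2$, $k\ge6$, and $H\ge400m$. For fixed $m$, guaranteed convergence therefore requires $k$ of about $H\ln H$. The method can also lose its acceleration on symmetric block-diagonal chains with random costs, because ergodic classes become locked on the boundaries between groups. For $m\ge3$ and a family of such chains whose number of classes tends to infinity, we locate the value of $k$ at which acceleration sets in, up to an additive constant.**

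## I. Introduction

LET $P$ be the transition matrix of an $n$-state Markov chain, $g$ a cost vector, and $\alpha\in(0,1)$ a discount factor. Evaluating a stationary policy amounts to solving

$$J=T(J),\qquad T(J)=g+\alpha PJ. \tag{1}$$

Successive approximation may need a number of steps of order $H=1/(1-\alpha)$ to halve the residual $T(J)-J$. Bertsekas and Castañon [1] proposed to follow every $k$ such steps by an aggregation step. The range of the residual is cut into $m$ equal intervals, the states are grouped accordingly, and a correction that is constant on each group is computed from an $m$-state chain.

Three matters were left unsettled in [1].

1) Convergence was proved only with safeguards, which postpone aggregation until the residual has fallen sufficiently.

2) It was not established that adaptive groups converge faster than fixed ones.

3) For block-diagonal $P$, a factor $2/m$ per aggregation step was proved provided no ergodic class is divided between groups. It was argued heuristically that several successive approximation steps make such a division unlikely, and that a division tends to repair itself.

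We give examples that limit what can be proved in each direction.

Concerning 1), *the safeguards cannot be removed unless $k$ is about $H\ln H$* (for fixed $m\ge2$ and $\alpha\to1$). We find the worst-case rate exactly for two groups and odd $k$, and within a factor of five for $m\ge2$, $k\ge6$, $H\ge400m$. With the safeguards, the two-group method can be slower than successive approximation by a factor of order $\ln H$, and this is sharp.

Concerning 2), we give a six-state problem on which, for $k=1$ and $\alpha\ge0.83$, *every fixed partition converges while the adaptive method diverges for every $m\ge5$*.

Concerning 3), *the aggregation step can itself keep a class divided*. With two groups and three identical two-state classes, this happens forever with a probability over uniformly random costs that tends to one as $k$ increases. For any $m$, a similar effect occurs on chains with many identical classes of a simple form. If $\lambda$ is their subdominant eigenvalue, then in the limit of many classes the factor $2/m$ is recovered at $k=\ln H/\ln(1/\lambda)+O(1)$.

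Earlier convergence analyses deal mostly with fixed groups; see Chatelin and Miranker [2], Schweitzer, Puterman, and Kindle [3], and Mandel and Sekerka [4]. For the related fixed-group methods that compute stationary distributions, cyclic chains are a known source of divergence [5], [6]. Tsitsiklis and Van Roy [7] showed that a single aggregate approximation can lose a factor of order $H$, and Van Roy [8] studied the role of the averaging weights. We borrow from these papers, and from Baird [9], the device of making the weights very different from an invariant distribution. The added difficulty here is that the method chooses its own groups, so the loss must be regenerated at every iteration.

The lower bounds of [10] and [11] assume that corrections lie in the span of past residuals, and do not cover aggregation. Later adaptive schemes include [12], which also groups by residuals, and [13], which groups by values and converges to a neighborhood of the solution. We know of no earlier divergence example or worst-case rate for the method of [1], nor of an earlier description of the locking effect.

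Section II gives the residual equations. Sections III and IV treat general chains without and with safeguards. Sections V and VI treat block-diagonal chains.

## II. The Residual Equations

Let $e$ be the vector of ones and let $F(x)=\max_i x(i)-\min_i x(i)$. Throughout, $m\ge2$ and $k\ge1$. Given a residual $r$, the *thresholds* are

$$\theta_j=\min_i r(i)+jF(r)/m,\qquad j=1,\cdots,m-1. \tag{2}$$

They cut the states into groups $G_1,\cdots,G_m$. A state lying on a threshold goes to the upper group, and empty groups are dropped. Let the columns of $W$ be the indicators of the groups, and put $Q=(W^TW)^{-1}W^T$ and $\Pi=WQ$. Then $Q$ takes group averages and $P_a=QPW$ is stochastic. The aggregation step adds to $J$ the vector

$$w=Wy,\qquad y=(I-\alpha P_a)^{-1}Qr, \tag{3}$$

and leaves the residual

$$A(r)=r-(I-\alpha P)w. \tag{4}$$

Equivalently, *$w$ is the unique vector constant on the groups for which (4) sums to zero over each group*. It follows that $A(cr+be)=cA(r)$ for all $c>0$ and all $b$.

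An iteration consists of $k$ successive approximation steps followed by an aggregation step. We start from $J=0$, since another start amounts to a change of $g$. Define

$$r_0=P^kg,\qquad r_{t+1}=P^kA(r_t). \tag{5}$$

The residual entering the aggregation step at time $t=0,1,\cdots$ is $\alpha^{k(t+1)}r_t$. The *rate* on a problem is

$$\rho=\alpha^k\limsup_{t\to\infty}F(r_t)^{1/t},$$

and $\rho^*(\alpha,m,k)$ denotes its supremum over $n$, $P$, and $g$. If $\rho>1$, the iterates are unbounded. If $\rho<1$, they converge, because $A(r)$ has zero sum and so $\|A(r)\|_\infty\le F(A(r))$. Without the aggregation steps the rate would be at most $\alpha^k$.

The following estimate is a direct consequence of the error equation of [1].

*Lemma 1:* Let $\kappa=(1+\alpha)/(1-\alpha)$. Then $F(A(r))\le\kappa F(r)$, and hence $\rho^*\le\kappa\alpha^k<2H\alpha^k$.

*Proof:* Since $\Pi A(r)=0$ and $\Pi w=w$,

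$$A(r)=(I-\Pi)r+\alpha(I-\Pi)Pw.$$

The coordinates of the two terms are bounded in magnitude by $F(r)/m$ and $\alpha F(w)$. Expanding (3) in powers of $P_a$ gives

$$F(w)\le HF(r). \tag{6}$$

Thus $F(A(r))\le(2/m+2\alpha H)F(r)\le\kappa F(r)$. Q.E.D.

To give a state *multiplicity* $M$ means to replace it by $M$ copies, each with the original outgoing probabilities, and to share every incoming probability equally among the copies. On vectors that are constant over copies, $P$ acts as before, but the state has weight $M$ in group averages.

Zero transition probabilities are not essential in our examples. For $\alpha<\alpha'<1$, define a strictly positive stochastic matrix $P'$ by

$$\alpha'P'=\alpha P+(\alpha'-\alpha)ee^T/n.$$

The vectors $\alpha'P'x$ and $\alpha Px$ differ by a multiple of $e$. By the characterization following (4), the pairs $(\alpha',P')$ and $(\alpha,P)$ have the same map $A$, so their residuals differ only by multiples of $e$. In particular, each block-diagonal example below has a weakly coupled counterpart.

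## III. Adaptive Aggregation Without Safeguards

We begin with two small examples.

*Example 1: Fixed groups converge and adaptive groups diverge.*

Let $(Px)(i)=x(i+1)$, with indices modulo six, and let

$$u=(1,1,0,-1,-1,0),\qquad v=(1,-1,-2,-1,1,2).$$

Then $Pu=(u+v)/2$ and $Pv=(v-3u)/2$. Each of these two vectors sums to zero over every level set of the other. For $m\ge5$ their groups are their level sets, so the corrections are $u/(1-\alpha/2)$ and $v/(1-\alpha/2)$. This gives

$$A(u)=\frac{\alpha}{2-\alpha}\,v,\qquad A(v)=-\frac{3\alpha}{2-\alpha}\,u.$$

The map $A$ commutes with $P$, and $-u=P^3u$. For $g=u$ we therefore obtain

$$\rho=\sqrt3\,\alpha^{k+1}/(2-\alpha),$$

which exceeds one when $k=1$ and $\alpha\ge0.83$. (The step here coincides with a Galerkin projection on the residual, which is known to be unreliable for nonsymmetric systems; cf. [14].)

Now fix any partition and take $k=1$. The residuals $s$ and $s'$ left by consecutive aggregation steps satisfy $s'+w=\alpha P(s+w)$, and both are orthogonal to $w$. Hence

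$$\|s'\|_2^2+\|w\|_2^2=\alpha^2(\|s\|_2^2+\|w\|_2^2),$$

so $\|s'\|_2\le\alpha\|s\|_2$.

*Example 2: Divergence for almost every cost vector.*

State 1 has multiplicity $M$ and moves to state 2. State 2 moves to the absorbing state 3 with probability $p\in(0,1/m)$, and otherwise stays. For any $x$,

$$P^kx=x(3)e+(1-p)^{k-1}(x(2)-x(3))\,u,\qquad u=(1,1-p,0).$$

Every nonzero multiple of $u$ has the groups $\{1,2\}$ and $\{3\}$. Put $D=(M+1)(1-\alpha)+\alpha p$. The correction for $u$ is $(M+1-p)/D$ on $\{1,2\}$ and zero on $\{3\}$. Thus $A(u)(2)=-Mp/D$ and $A(u)(3)=0$. Whenever $g(2)\ne g(3)$,

$$\rho=\alpha^kMp(1-p)^{k-1}/D. \tag{7}$$

Take $M=2$ and also $p<1/(2k)$. As $\alpha\to1$, (7) tends to $2(1-p)^{k-1}>1$. So for every $m$ and $k$, four states suffice for divergence when $\alpha$ is close enough to one.

We next show that the loss allowed by Lemma 1 can be approached at every iteration.

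*Proposition 1:* For every $\alpha\in(0,1)$ and every odd $k$,

$$\rho^*(\alpha,2,k)=\alpha^k\,\frac{1+\alpha}{1-\alpha}.$$

*Proof:* Take the cycle $0\to1\to2\to3\to0$, and give states 0 and 2 multiplicity $M$. The vector $u=(1,1/M,-1,-1/M)$ has the groups $\{0,1\}$ and $\{2,3\}$. For $w=(y,y,-y,-y)$, the first two coordinates of (4) are $1-(1-\alpha)y$ and $1/M-(1+\alpha)y$, and the other two are their negatives. The weighted group sums vanish when $(1-\alpha)y=(M+1/M)/(M+\kappa)$. Substitution gives

$$A(u)=\sigma_MPu,\qquad \sigma_M=\frac{\kappa M-1}{M+\kappa}. \tag{8}$$

We have $P^2u=-u$ and $A(-u)=-A(u)$. For odd $k$ and $g=Pu$, it follows that $r_t=\pm\sigma_M^tu$. Since $\sigma_M\to\kappa$ as $M\to\infty$, the bound of Lemma 1 is sharp. Q.E.D.

With more groups, the top group must consist of states with nearly equal residuals. We arrange this by means of a cycle of slightly random length.

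*Proposition 2:* If $m\ge2$, $k\ge6$, and $H\ge400m$, then

$$\tfrac25H\alpha^k\le\rho^*(\alpha,m,k)<2H\alpha^k.$$

Moreover, for some $n$, the inequality $\rho\ge\frac25H\alpha^k$ holds on a nonempty open set of pairs $(P,g)$ with $P$ stochastic.

*Proof:* Put $\delta=1/(4m)$ and $p=1/(2+2\delta)\ge4/9$. The states are $0,\cdots,k+3$ and an absorbing state $z$. State $k$ moves to $0$, $k+3$, $k+2$, $k+1$ with probabilities $p$, $p$, $\delta p$, $\delta p$. State $k+3$ moves to 0, and each remaining state $i\ne z$ moves to $i+1$. States 0 and $z$ have multiplicity $M$.

Let $f$ be the indicator of $G=\{0,1\}$. The passage from $k$ to 0 takes one, two, three, or four steps, with the four probabilities above. For $1\le i\le k$, $(P^kf)(i)$ is the probability that this passage takes $i$ or $i-1$ steps. At the other states $P^kf$ vanishes. Therefore

$$P^kf=p\,(0,1,2,1+\delta,2\delta,\delta,0,\cdots,0),$$

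and

$$P^k(P-I)f=pu,\qquad u=(1,1,\delta-1,\delta-1,-\delta,-\delta,0,\cdots,0). \tag{9}$$

The range of $u$ has midpoint $\delta/2$, and its $m$ subintervals have length greater than $7\delta$. For either parity of $m$, every coordinate of $u$ is thus at least $\delta/2$ away from every threshold. The groups are $G$, $B=\{2,3\}$, and the set $Z$ of remaining states, except that $B$ is merged into $Z$ when $m=2$. Every vector in

$$\mathcal K=\{r:\ F(r-u)\le\eta\},\qquad \eta=\delta/4,$$

has these same groups. Here $r$ need not be constant over copies.

Take $r\in\mathcal K$ and shift it to have average zero on $Z$. Let $o(1)$ denote terms that vanish as $M\to\infty$, uniformly in $r$. Then $\|r-u\|_\infty\le\eta+o(1)$, so the average $a_G$ of $r$ on $G$ is within $\eta+o(1)$ of one. In the limit of $P_a$, the groups $G$ and $Z$ are absorbing. If $B$ is a separate group, it stays put or moves to $Z$ with equal probability. Hence

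$$w=Ha_Gf+b1_B+o(1),\qquad |b|\le2,$$

with $b=0$ when $m=2$. Since $-H(I-\alpha P)=H(P-I)-P$, (9) yields

$$P^kA(r)=Ha_Gp\,u+P^k\big[r-a_GPf-b(I-\alpha P)1_B\big]+o(1). \tag{10}$$

The bracket has $F$-value at most $(2-\delta+\eta)+(1+\eta)+4+o(1)$. Also $a_Gp\ge\frac{31}{32}\cdot\frac49-o(1)$. Fix $M$ so large that $a_Gp>2/5$ and that the last two terms of (10) have total $F$-value at most 8. Then

$$F\Big(\frac{P^kA(r)}{Ha_Gp}-u\Big)\le\frac{20}{H}\le\frac1{20m}<\eta. \tag{11}$$

An iteration therefore maps each vector of $\mathcal K$ to a multiple, by at least $2H/5$, of another vector of $\mathcal K$. We have $F\ge1$ on $\mathcal K$, and $g=(P-I)f/p$ gives $r_0=u$. This proves the lower bound.

Finally, $\mathcal K$ is compact modulo $e$, its groups do not depend on $P$, and (11) is strict. The argument thus survives small changes of $P$ and $g$. Q.E.D.

For $k\le5$, (7) with $p=1/(2m)$ and $M\to\infty$ gives $\rho^*\ge H\alpha^k/(7m)$. Since $1/H\le\ln(1/\alpha)\le1/(H-1)$, we reach the following conclusion for $H\ge400m$. *The method converges on every problem if $k\ge H\ln(2H)$, and diverges on some problem if $k<(H-1)\ln(2H/5)$.*

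## IV. The Cost of the Safeguards

The algorithm of [1, Section VII] has parameters $\beta_1,\beta_2\in(0,1)$. It performs successive approximation steps, and aggregates as soon as three conditions hold.

a) The $F$-value of the residual is at most $\beta_1$ times its value on entering the previous aggregation step, if there was one.

b) The last successive approximation step multiplied this value by at least $\beta_2$.

c) At least two successive approximation steps have been made since the previous aggregation step, or one since the start if there was none.

Let $n_s(\tau)$ be the number of successive approximation steps made until the $F$-value falls below $\tau$. Define the *slowdown*

$$S=\limsup_{\tau\to0}\frac{n_s(\tau)\ln(1/\alpha)}{\ln(1/\tau)}.$$

Successive approximation alone has $S\le1$.

*Proposition 3:* On every problem, $S\le1+\ln\kappa/\ln(1/\beta_1)$. If $m=2$ and $\alpha\ge\max\{\beta_2,0.9\}$, there is a problem with

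$$S\ge1+\frac{\ln(\kappa/3)}{\ln(1/(\alpha\beta_1))}.$$

*Proof:* Suppose that $n_a$ aggregation steps are made before termination. Condition a) gives $\tau\le\beta_1^{n_a-1}F(g)$, and Lemma 1 gives $\tau\le\alpha^{n_s-1}\kappa^{n_a}F(g)$. Eliminating $n_a$ proves the upper bound.

For the lower bound, use the chain of Proposition 1 with $M\ge\kappa$ and $g=-Pu$. Let $k(M)$ be the least integer with $\alpha^{k(M)}\sigma_M\le\beta_1$. Since $\kappa\ge19$, we have $\sigma_M\ge\kappa/3$ and $k(M)\ge2$. Furthermore,

$$0<\frac{d\ln\sigma_M}{dM}=\frac{\kappa^2+1}{(\kappa M-1)(M+\kappa)}\le\frac1\kappa\le\ln\frac1\alpha .$$

As $M$ increases from $\lceil\kappa\rceil$, $\sigma_M$ rises from at most $2\kappa/3$ toward $\kappa$. Hence $k(M)$ takes at least two consecutive values, and we may choose $M$ to make it odd.

Every successive approximation step multiplies $F$ by exactly $\alpha$, so b) always holds. The first aggregation step is applied to $\alpha u$. By (8), the later ones are $k(M)$ steps apart, and each such cycle multiplies $F$ by $\phi=\alpha^{k(M)}\sigma_M\in(\alpha\beta_1,\beta_1]$. Thus

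$$S=\frac{k(M)\ln(1/\alpha)}{\ln(1/\phi)}=1+\frac{\ln\sigma_M}{\ln(1/\phi)},$$

and the result follows. Q.E.D.

For two groups, the worst slowdown is therefore asymptotic to $\ln H/\ln(1/\beta_1)$ as $\alpha\to1$.

## V. Locking with Three Ergodic Classes

We turn to the kind of problem for which the method was designed. Let there be $N$ ergodic classes of $q$ states each, with

$$P=\mathrm{diag}\{P_0,\cdots,P_0\},\qquad P_0=\lambda I+(1-\lambda)ee^T/q,\qquad 0<\lambda<1. \tag{12}$$

As in the experiments of [1], the coordinates of $g$ are independent and uniform on $[0,1]$. Put

$$\epsilon=1-\alpha,\qquad a=1-\alpha\lambda,\qquad \mu=\lambda^k.$$

For a vector $x$, let $\bar x$ replace each coordinate by its *class mean*, and let $\tilde x=x-\bar x$ be the *deviation*. If $w$ is the correction (3) for $r_t$, then (5) becomes

$$\bar r_{t+1}=\bar r_t-\epsilon\bar w,\qquad \tilde r_{t+1}=\mu(\tilde r_t-a\tilde w). \tag{13}$$

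A class is *split* if it meets more than one group. The vector $\tilde w$ vanishes on unsplit classes. If no class is split, then $\epsilon w=\Pi r_t$, and the step subtracts the group averages.

A small $\mu$ makes a split unlikely at the first aggregation step. That step, however, can place a class mean exactly midway between the others.

*Proposition 4:* Let $N=3$, $q=2$, and $m=2$. For all $\alpha$, $\lambda$, and $k$, with probability at least $1-36\lambda^k$, the same class is split at every time $t\ge2$, and

$$\rho=\alpha^k\,\frac{a-2\epsilon\mu}{a+2\epsilon}. \tag{14}$$

*Proof:* We may assume $\mu<1/36$. The residuals of class $i$ at time 0 are $x_i\pm d_i$, where $0<d_i\le\mu/2$ almost surely. The means $x_i$ are independent, with density at most 2. Outside an event of probability $3(8\mu)+3(4\mu)$, we therefore have

$$|x_i-x_j|\ge2\mu,\qquad |x_i-(x_j+x_l)/2|>\mu$$

for all distinct $i,j,l$. The threshold is within $\mu/4$ of the midpoint of the extreme means, so no class is split at time 0. One group contains one class and the other contains two. At time 1 the means are thus $X,0,-X$ for some $X\ge\mu$, and the deviations are at most $\mu^2/2$.

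Consider any residual with class means $X,0,-X$ whose deviations have magnitudes $d_+,d_0,d_-$ satisfying

$$d_+,d_-\le X/10,\qquad 0<d_0\le X/2. \tag{15}$$

Its threshold is $\theta=(d_+-d_-)/2$. The two extreme classes are unsplit and lie in opposite groups.

Suppose the middle class is not split at time 1. Then $|d_+-d_-|\ge2d_0$, and it joins the extreme class with the smaller deviation. The class with the largest deviation is alone in its group, and so becomes the middle class at time 2. In this step $X$ is halved and all deviations are multiplied by $\mu$. Hence (15) still holds, and now $|\theta|<d_0$. The middle class is therefore split at time 1 or at time 2.

When it is split, the correction equals $y$ on the upper group and $-y$ on the lower group, where $2X+d_0=(2\epsilon+a)y$. By (13) the middle mean remains zero, and

$$X'=\frac{aX-\epsilon d_0}{a+2\epsilon},\qquad d_0'=\mu|d_0-ay|=2\mu X',\qquad d_\pm'=\mu d_\pm .$$

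Since $\epsilon<a$, we have $X'\ge X/6$, and hence $d'_\pm\le0.6\mu X'$. So (15) persists, and $|\theta'|\le0.3\mu X'<d_0'$. The same class is split again.

From then on $d_0=2\mu X$, so each iteration multiplies $X$ by the fraction in (14). Since $2X\le F(r_t)\le2.2X$, the result follows. Q.E.D.

As $\alpha\to1$, the fraction in (14) is $1-2\epsilon(1+\mu)/(1-\lambda)+O(\epsilon^2)$. For small $\lambda$, an aggregation step is then worth about two successive approximation steps, which is the cost assigned to it in [1]. Increasing $k$ drives the probability of this outcome to one.

## VI. Locking with Many Ergodic Classes

The preceding example rests on a symmetry of three classes and two groups. With many classes, a fraction of order $\mu$ is split from the start. These classes link adjacent groups in the aggregated chain, with transition probabilities of order $(1-\lambda)\mu$. Whether the links matter depends on their size relative to $1-\alpha$, which we measure by

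$$\nu=\frac{a\mu}{\epsilon}=\lambda^k\,\frac{1-\alpha\lambda}{1-\alpha}. \tag{16}$$

*Proposition 5:* Fix $m\ge2$ and $q\ge4m+1$, and consider (12) with independent uniform costs. Each conclusion below holds with probability tending to one as $N\to\infty$, the other parameters being fixed.

a) For every $t_0$ there is a $c_0=c_0(m,q,t_0)>0$ such that, if $\nu\le c_0$, then $F(r_t)\le(2/m)^t$ for all $t\le t_0$.

b) There is a $c=c(m,q)>0$ such that, if $\mu\le c$, then $F(r_t)\ge1/2$ for all $t\le c\nu$.

c) With the same $c$, if $\mu\le c$, then $F(r_t)\ge1/2$ simultaneously for all $\alpha\in(0,1)$ and all $t\le c\mu\nu$.

Since $F(g)\le1$, the inequality $F(r_t)\ge1/2$ says that all the aggregation steps so far have together gained at most a factor of two over successive approximation.

For the proof, shift the costs to $[-1/2,1/2]$. Let $\xi_1,\cdots,\xi_q$ be the costs in one class, and let $X$ be their mean. The density of $X$ is at most $q$, and is positive on $(-1/2,1/2)$. We now write $o(1)$ for terms that tend to zero in probability as $N\to\infty$.

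By the Glivenko–Cantelli theorem, the fraction of classes with initial mean in an interval equals the probability of that interval plus $o(1)$, uniformly over intervals. The extreme values of both $r_0$ and $\bar r_0$ are $\pm1/2+o(1)$. A class that has not been split before time $t$ has $|\tilde r_t|\le\mu^{t+1}$.

*Lemma 2:* Let $m\mu\le1/2$ and fix $t_0$. The fraction of classes split at some time $t\le t_0$ is at most $4qm\mu+o(1)$. The fraction first split at a time $1\le t\le t_0$ is at most $4qm^2\mu^2+o(1)$.

*Proof:* Consider a class first split at time $t$. Its mean has been translated by one of at most $m^t$ amounts, determined by the groups it has visited, and now lies within $\mu^{t+1}$ of a threshold. Its initial mean thus lies in a union of at most $m^{t+1}$ intervals of length $2\mu^{t+1}$. Such classes form a fraction at most $2q(m\mu)^{t+1}+o(1)$. Sum over $t$. Q.E.D.

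The next lemma compares the total residual above a threshold with the strength of the link across it.

*Lemma 3:* Let $|\theta|<1/2$, and let $h$ be the fraction of indices $l$ with $X+\mu(\xi_l-X)\ge\theta$. Then

$$\psi(\theta)=\lim_{\mu\to0}\frac{E[h(1-h)]}{\mu}$$

exists, and $\varphi(\theta)=E[X1_{\{X\ge\theta\}}]$ satisfies $0<\varphi(\theta)\le\psi(\theta)/(q-1)$.

*Proof:* Write $\xi_1=U+V$ and $\xi_2=U-V$. Given $U$, the variable $V$ is uniform on $[-\ell,\ell]$, where $\ell=1/2-|U|$. The variable $R=(\xi_3+\cdots+\xi_q)/q$ is independent of $(U,V)$ and has a bounded continuous density $p_R$.

By exchangeability, $E[h(1-h)]$ is $(q-1)/q$ times the probability that index 1 is counted in $h$ and index 2 is not. This event says that $V>0$ and that $R$ lies in an interval of length $2\mu V/(1-\mu)$, which shrinks to the point $\theta-2U/q$. Dominated convergence gives

$$\psi(\theta)=\frac{q-1}{q}\,E\Big[\frac\ell2\,p_R(\theta-2U/q)\Big].$$

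Let $\chi(x)=(1/4-x^2)/2$, so that $\chi'(x)=-x$ and $\chi(\pm1/2)=0$. Exchangeability and integration by parts in $\xi_1$ (Stein's identity) give

$$\varphi(\theta)=E[\xi_11_{\{X\ge\theta\}}]=\frac1q\,E\big[\chi(\xi_1)\,p_R(\theta-2U/q)\big]>0.$$

By concavity, $E[\chi(\xi_1)\mid U]\le\chi(U)\le\ell/2$. Q.E.D.

We will use (4) in the form

$$A(r_t)=r_t-\epsilon w-(a-\epsilon)\tilde w. \tag{17}$$

*Proof of Proposition 5a):* Suppose the statement fails for some $t_0$. Then there is a sequence of triples $(\alpha,\lambda,k)$ with $\nu\to0$, and hence $\mu\to0$, for each of which the failure probability does not tend to zero. For each triple choose $N$ and $g$ for which the bound fails. By Lemma 2, we can do this so that at most a fraction $5qm\mu$ of the classes is split up to time $t_0$, and so that the following holds along the sequence for $t=0$.

$(*)$ The empirical distribution of the class means converges weakly to an atomless distribution whose support is an interval $I_t$. The extreme means converge to the endpoints of $I_t$, and $\|\tilde r_t\|_\infty\to0$.

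Assume $(*)$ for some $t<t_0$, and cut $I_t$ into equal intervals $I_{t,1},\cdots,I_{t,m}$. Each group $G_j$ holds a fraction of the states that is bounded away from zero. Its average residual converges to an interior point $z_j$ of $I_{t,j}$.

By (6), $\tilde w=O(1/\epsilon)$, and $\tilde w$ vanishes outside the split classes. The average of the last term of (17) over $G_j$ is thus $O(\nu)$, so $\epsilon y_j\to z_j$. By (13), $\|\tilde r_{t+1}\|_\infty=O(\mu+\nu)\to0$.

Each set $I_{t,j}-z_j$ contains zero, so their union $I_{t+1}$ is an interval of length less than $2|I_t|/m$. The new mean of a class with old mean $x$ is a convex combination of the numbers $x-\epsilon y_j$ over the groups that it meets. Its distance from $I_{t+1}$ therefore tends to zero, uniformly over classes. The new limit distribution is the image of the old one under translation by $-z_j$ on $I_{t,j}$. It is atomless and has support $I_{t+1}$. This proves $(*)$ for $t+1$.

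Thus $\lim F(r_t)<(2/m)^t$ for $1\le t\le t_0$, while $F(r_0)\le1$. This contradicts the choice of $g$. Q.E.D.

*Proof of Proposition 5b) and c):* Put $\theta_j^\circ=j/m-1/2$, $\varphi_j=\varphi(\theta_j^\circ)$, and $\psi_j=\psi(\theta_j^\circ)$. By Lemma 3,

$$0<D_j:=\varphi_j/\psi_j\le1/(4m). \tag{18}$$

The constant $K$ below, and the constants in $O(\cdot)$, depend only on $m$ and $q$. We choose first a small $\eta>0$, and then a much smaller $c>0$, both depending only on $m$ and $q$. In particular, for $\mu\le c$ the ratios in Lemma 3 are within $\eta$ of $\psi_j$.

Let $t_0=\lfloor c\nu\rfloor$ in b), and $t_0=\lfloor c\mu\nu\rfloor$ in c). Since $F(r_0)=1-o(1)$, we may assume $t_0\ge1$. This gives

$$\epsilon\le ca\mu. \tag{19}$$

We work on the event that each of the finitely many $o(1)$ terms used below is at most $c\mu$. We prove the following statements by induction on $t\le t_0$.

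i) $\|\bar r_t-\bar r_0\|_\infty\le Kt/\nu+c\mu$.

ii) A class split by threshold $j$ before time $t$ has initial mean within $2\eta$ of $\theta_j^\circ$, and has $|\tilde r_t|\le1/(2m)$.

iii) If $t\ge1$ and a class was split into two parts at time 0, then $\tilde r_t\ge5\eta$ on one of these parts and $\tilde r_t\le-5\eta$ on the other.

They hold for $t=0$. Assume that they hold up to time $t$.

*Step 1 (Location of the Thresholds):* Put $\zeta_t=Kt/\nu+2c\mu+\mu^{t+1}$. For small $c$ we have $\zeta_t\le\eta$. The residuals of a previously split class are within $1/(2m)+3\eta$ of some $\theta_j^\circ$, and so lie inside $(-1/2,1/2)$. Those of any other class are within $\zeta_t-c\mu$ of its initial mean.

Hence the extremes of $r_t$ are within $\zeta_t$ of $\pm1/2$, and threshold $j$ is within $\zeta_t$ of $\theta_j^\circ$. In particular,

$$F(r_t)\ge1-2\eta\ge1/2, \tag{20}$$

all groups are nonempty, and no class is split by two thresholds. A class first split at time $t$ has initial mean within $2\zeta_t$ of the corresponding $\theta_j^\circ$. A class split at time 0 has its current mean within $4\eta$ of its threshold. By iii), it is split into the same two parts as at time 0.

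*Step 2 (Strength of the Links):* Let $h_{ij}$ be the fraction of class $i$ at or above threshold $j$, and put

$$C_j=\frac1N\sum_{i=1}^Nh_{ij}(1-h_{ij}).$$

At time 0 the thresholds are $\theta_j^\circ+o(1)$, and the coordinates of $r_0$ have a continuous distribution. The law of large numbers and Lemma 3 then give

$$C_j=\mu(\psi_j+O(\eta)). \tag{21}$$

By Step 1, the classes split at time 0 make the same contribution to $C_j$ at time $t$. The classes first split later form a fraction $O(c\mu)$. In b) this follows from Lemma 2. In c) it follows from Step 1, because $\zeta_s=O(c\mu)$ for $1\le s\le t_0$. Thus (21) also holds at time $t$.

*Step 3 (Size of the Correction):* Let $\Delta_j=y_{j+1}-y_j$. On a class split by threshold $j$, the vector $\tilde w$ equals $(1-h_{ij})\Delta_j$ on the upper part and $-h_{ij}\Delta_j$ on the lower part. Sum (17) over the set $S_j$ of states at or above threshold $j$. Since $S_j$ is a union of groups, the sum is zero, and we obtain

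$$(a-\epsilon)C_j\Delta_j=\frac1n\sum_{l\in S_j}\big(r_t(l)-\epsilon w(l)\big). \tag{22}$$

Summing (17) over all states shows that $\epsilon w$ has the same average as $r_t$. Call this average $b_t$. We have $|b_0|\le c\mu$, and $b_t=0$ for $t\ge1$ because $P$ is doubly stochastic. Moreover,

$$\|\epsilon w\|_\infty\le|b_t|+\epsilon m\max_j|\Delta_j|.$$

Insert this in (22), and use $\|r_t\|_\infty\le1$, $C_j\ge\mu\psi_j/2$, and (19). For small $c$, the term in $\max_j|\Delta_j|$ on the right is absorbed by the left side. This gives $\max_j|\Delta_j|=O(1/(a\mu))$, and hence

$$\|\epsilon w\|_\infty\le|b_t|+K/\nu, \tag{23}$$

with $K$ determined by $m$ and $\min_j\psi_j$. By (13), this proves i) for $t+1$.

*Step 4 (Regeneration of the Splits):* The classes whose initial mean is within $2\eta$ of one of $\theta_1^\circ,\cdots,\theta_{m-1}^\circ$ form a fraction $O(\eta)$. Every other class has residuals within $\eta$ of its initial mean, and belongs to $S_j$ exactly when that mean exceeds $\theta_j^\circ$. By (23) and the law of large numbers, the right side of (22) is $\varphi_j+O(\eta)$. Together with (19) and (21), this gives

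$$\mu a\Delta_j=D_j+O(\eta).$$

By (13), a class now split by threshold $j$ acquires the deviations

$$-(1-h_{ij})D_j+O(\eta)\qquad\text{and}\qquad h_{ij}D_j+O(\eta)$$

on its upper and lower parts, respectively. Here $1/q\le h_{ij}\le1-1/q$. By (18), for small $\eta$ these deviations have opposite signs and magnitudes between $5\eta$ and $1/(2m)$. The deviations of every class not now split are multiplied by $\mu$. With Step 1, this proves ii) and iii) for $t+1$.

Inequality (20) therefore holds for all $t\le t_0$. In c) we did not use Lemma 2, and all the $o(1)$ terms concern $r_0=P^kg$ alone. The event on which we worked is thus the same for every $\alpha$. Q.E.D.

Step 4 explains why further smoothing does not help while $\nu$ is large. It reduces the number of split classes in proportion to $\mu$. The correction then puts a jump of order $1/(a\mu)$ across each of them, so the deviation that survives the next $k$ steps is essentially independent of $\mu$.

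Now fix $\lambda$ and $m\ge3$, and let

$$k^*=\frac{\ln[(1-\alpha\lambda)H]}{\ln(1/\lambda)},$$

so that $\nu=\lambda^{k-k^*}$. In the limit of many classes, part a) gives any prescribed reduction of the residual in a number of iterations independent of $\alpha$, once $k-k^*$ exceeds a constant depending on that reduction. Part b) shows that if $k=k^*-j$ and $\lambda^k\le c$, the method stalls for about $c\lambda^{-j}$ iterations.

In a) and b), the number of classes required may depend on $\alpha$. In c) it does not. For each fixed $k$ with $\lambda^k\le c$, there is consequently a single chain on which 99 percent of cost vectors need $\Omega(H)$ iterations, as $\alpha\to1$, before the residual entering an aggregation step has $F$-value below $1/4$.

## VII. Conclusion

On general chains, the worst loss of a single aggregation step can recur at every iteration, up to a constant factor. This is why about $H\ln H$ successive approximation steps per iteration are needed to guarantee convergence. On the block-diagonal chains (12) the obstacle is different: a split class links groups that the original chain does not link, and the resulting correction splits it again. With many classes and $m\ge3$, a number of steps logarithmic in $H$ removes this obstacle. With three two-state classes and two groups, increasing $k$ does not.

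We have not determined $\rho^*$ exactly for $m\ge3$ or for even $k$. Our locking results are proved only for blocks of the form (12), and their extension to unequal or nonsymmetric blocks remains open.
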